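# On the Collective Stability of Variational Inference: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

One reason to prefer a strongly convex free energy is that its minimizer moves little when the model is perturbed [16]. London, Huang and Getoor [8, 9] gave conditions under which the modulus of convexity, in the 2-norm, does not decay with the number of variables, $n$. However, the generalization bounds that motivate their work [10, 11] measure movement in the 1-norm, in the following sense.

**Definition 1.** An *inference rule* maps potentials $\theta$ to pseudomarginals $\mu(\theta)$. It is *$\beta$-stable* on a set of potentials if, for all $\theta,\theta'$ in that set,
$$\sum_{v}\|\mu_v(\theta)-\mu_v(\theta')\|_1\le\beta\,\|\theta-\theta'\|_1 .$$

This controls *collective stability* [10], the total change in all predictions when one observation changes. A constant modulus in the 2-norm yields only $\beta=O(\sqrt n)$. A constant modulus in the 1-norm would yield $\beta=O(1)$, but it requires an entropy surrogate of range $\Omega(n^2)$, whereas an entropy has range $O(n)$.

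We therefore ask: *for which kinds of pairwise interaction does some surrogate of range $O(n)$ give $O(1)$-stable inference?* We answer this for every finite family of interactions, for inference over the local marginal polytope. The answer depends only on whether the family has a certain configuration of three labels, which we call a *tripod*.

- **Without a tripod**, an explicit concave surrogate is $O(1)$-stable on every graph and at every coupling strength. This covers all Ising models, including frustrated ones, and all convex priors on ordered labels.
- **With a tripod**, every surrogate of range $O(n)$, concave or not, has $\beta\ge\sqrt n/\mathrm{polylog}(n)$ on certain graphs of maximum degree three. Potentials of size $O(\log n\log\log n)$ suffice. This covers the ferromagnetic three-state Potts model. Thus the $O(\sqrt n)$ bound from strong convexity is optimal up to logarithmic factors.

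For potentials bounded by $W$ and graphs of maximum degree three, the best stability independent of $n$ is $\Theta(1)$ in the first case and $\exp(\tilde\Theta(W))$ in the second. Here the optimum is over all rules of comparable accuracy, variational or not.

The closest lower bounds that we know of concern the sensitivity of approximation algorithms [2, 3, 21], for which Wang and Yoshida [19] proved dichotomies in the Boolean case. Those results compare distributions over integral assignments, and they do not transfer to marginals. For example, near-optimal Max-Cut requires linear sensitivity [21], yet it lies on the stable side of our dichotomy. Upper bounds with a square-root dependence on dimension have been obtained for several regularized linear programs [7].

## 2 Background and Notation

Let $G=(\mathcal V,\mathcal E)$ be a graph with $n$ nodes, each taking a label in $[k]=\{1,\dots,k\}$, where $k\ge2$. The potentials $\theta$ consist of a vector $\theta_v$ for each node and a $k\times k$ table $\theta_e$ for each edge. The *local marginal polytope*, $\tilde{\mathcal M}$, is the set of node and edge distributions such that $\mu_e$ has marginals $\mu_u$ and $\mu_v$ whenever $e=\{u,v\}$. All inference rules take values in $\tilde{\mathcal M}$. A surrogate $\Psi$ defines the variational rule
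$$\mu(\theta)\in\arg\max_{\mu\in\tilde{\mathcal M}}\ \theta\cdot\mu+\Psi(\mu).\tag{1}$$

A rule that ignores $\theta$ is perfectly stable, so some accuracy must be required.

**Definition 2.** A rule is *$\varepsilon$-accurate* if $\theta\cdot\mu(\theta)\ge\max_{\nu\in\tilde{\mathcal M}}\theta\cdot\nu-\varepsilon n$ for every $\theta$ in its domain.

If the range of $\Psi$, meaning $\sup\Psi-\inf\Psi$ over $\tilde{\mathcal M}$, is at most $\varepsilon n$, then Equation 1 is $\varepsilon$-accurate. Tree-reweighting [17] is therefore $(\log k)$-accurate. On graphs of bounded degree, the Bethe entropy and all bounded counting numbers are $O(1)$-accurate.

An *interaction family*, $\Gamma$, is a finite, nonempty set of real $k\times k$ tables that is closed under transposition. In a *$\Gamma$-model*, the node potentials are arbitrary, and each edge potential is a nonnegative multiple of a table in $\Gamma$. We write $f\equiv f'$ if $f(y,y')-f'(y,y')$ is a function of $y$ plus a function of $y'$. Such unary terms can be moved into the node potentials without changing $\theta\cdot\mu$ on $\tilde{\mathcal M}$.

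Throughout, $C$ and the constants in asymptotic notation depend only on $\Gamma$, and $C$ may change from line to line. Logarithms are natural, and $a_+=\max\{a,0\}$.

## 3 Counting Numbers

We begin with two labels, where the standard approximations can already be stable. The counting number entropy is
$$H^{\mathbf c}(\mu)=\sum_v c_vH_v(\mu_v)+\sum_e c_eH_e(\mu_e),$$
where $H_v$ and $H_e$ are Shannon entropies. Heskes [4] showed that it is concave if there are $\alpha_v,\alpha_e,\alpha_{v,e}\ge0$ with
$$c_v=\alpha_v-\sum_{e\ni v}\alpha_{v,e},\qquad c_e=\alpha_e+\sum_{v\in e}\alpha_{v,e}.\tag{2}$$
Write the labels as $\pm1$, and let $J_e=\frac14\sum_{y,y'}yy'\theta_e(y,y')$ be the coupling on $e$.

**Proposition 1.** *Let $k=2$. Suppose that every $c_e>0$, and that Equation 2 holds with every $\alpha_v>0$. Fix $L_e\in(0,\infty]$ and let $\vartheta_e=\tanh(L_e/c_e)$. If*
$$\gamma=\min_v\Big(c_v+\sum_{e\ni v}\frac{c_e}{1+\vartheta_e}\Big)>0,$$
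*then inference with $H^{\mathbf c}$ is $(1/\gamma)$-stable on the potentials with $|J_e|\le L_e$ for all $e$.*

In particular, for positive $c_e$, the linear constraints $c_v+\frac12\sum_{e\ni v}c_e\ge\gamma>0$ ensure $(1/\gamma)$-stability for all potentials; take $\alpha_{v,e}=c_e/2$. These constraints can be added to the quadratic program of [8].

Tree-reweighting has $c_e=\rho(e)$ and $c_v=1-\sum_{e\ni v}\rho(e)$, where $\rho(e)>0$ is the probability that a random spanning tree contains $e$. Rooting that tree uniformly at random gives Equation 2 with $\alpha_v=1/n$. Let $D=\max_v\sum_{e\ni v}\rho(e)$ and $\vartheta=\max_e\vartheta_e$. Proposition 1 gives
$$\beta\le\frac{1+\vartheta}{1-(D-1)\vartheta}\qquad\text{whenever }(D-1)\vartheta<1 .$$
On a square toroidal grid, the uniform spanning tree has $D<2$, so this covers every finite coupling strength.

## 4 General Interactions

With more labels, stability depends on which sets of labels an edge can single out.

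**Definition 3.** A *column difference* of $\Gamma$ is a function $d(y)=f(y,z)-f(y,z')$, with $f\in\Gamma$ and $z,z'\in[k]$. A *cut* is a nonempty, proper subset of $[k]$ of the form $\{y:d(y)>s\}$, for a column difference $d$ and a real $s$. A *tripod* is a set of three labels, each of which belongs to a cut that omits the other two.

For the Potts table, $f(y,y')=\mathbf 1\{y=y'\}$, every singleton is a cut, so any three labels form a tripod. The truncated linear prior, $-\min\{|y-y'|,t\}$, with integer $1\le t\le k-2$, has the tripod $\{1,2,t+2\}$. The untruncated prior, $-|y-y'|$, has none.

**Lemma 1.** *$\Gamma$ has no tripod if and only if one of the following holds.*

*(O) The labels can be ordered so that, with $\sigma_i(y)=1$ for $y>i$ and $\sigma_i(y)=-1$ otherwise, every $f\in\Gamma$ satisfies*
$$f(y,y')\equiv\sum_{i,j=1}^{k-1}J_{ij}\,\sigma_i(y)\sigma_j(y'),$$
*where the $J_{ij}$ are all nonnegative or all nonpositive. The sign may depend on $f$.*

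*(B) There are $\sigma_1,\sigma_2:[k]\to\{\pm1\}$, attaining all four sign patterns, such that every $f\in\Gamma$ satisfies $f(y,y')\equiv J\sigma_i(y)\sigma_j(y')$ for some $i,j\in\{1,2\}$ and some real $J$.*

Case (O) says that each table is supermodular or submodular in a common order. Shekhovtsov et al. [15] reduced the linear programming relaxation of this class to a binary one. In case (B), a label carries two bits, and each edge reads one bit at each end. The boundary differs from that of tractable MAP inference [5], since Max-Cut has no tripod.

In either case, let $\sigma(y)$ be the vector of the $\sigma_i(y)$, and let $x_v=\sum_y\mu_v(y)\sigma(y)$.

**Proposition 2.** *Suppose that $\Gamma$ has no tripod. On every graph, and for every $\varepsilon>0$, the concave surrogate*
$$\Psi(\mu)=\frac{\varepsilon}{2k}\sum_v\Big(H_v(\mu_v)-\tfrac12\|x_v\|_2^2\Big)\tag{3}$$
*is $\varepsilon$-accurate and $(C/\varepsilon)$-stable on the set of all $\Gamma$-models.*

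For the converse, we use a tripod to encode linear equations in $\tilde{\mathcal M}$. Encoding linear equations in the local polytope is an idea of Průša and Werner [13, 14], who used it to reduce linear programming to three-label and Potts relaxations. We encode a fast Hadamard transform, and show that even a rough optimizer must spread the effect of an input across its outputs. Below, $g^{i}$ denotes $g$ with bit $i$ flipped.

**Proposition 3.** *Suppose that $\Gamma$ has a tripod. Let $\varepsilon>0$, let $h\ge C$ be an integer, and let $m=4^h$. There is a graph of maximum degree three, with $n=\Theta(hm)$ nodes, and a collection of $\Gamma$-models $\theta(g)$, $g\in\{\pm1\}^m$, with the following properties.*

1. *Each bit of $g$ affects one entry of one node potential and nothing else. Moreover, $\|\theta(g)\|_\infty\le C\varepsilon h\log h$.*
2. *For uniformly random $g$ and $i$, every $\varepsilon$-accurate rule satisfies*
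$$\mathbb E\sum_v\big\|\mu_v(\theta(g))-\mu_v(\theta(g^{i}))\big\|_1\ge\frac{2^h}{C\sqrt{\log h}} .$$
3. *If that rule is $\beta$-stable on these models, then $\beta\ge 2^h/(C\varepsilon h\log h)$.*

Since $h=\Theta(\log n)$ and $2^h=\Theta(\sqrt{n/\log n})$, the last bound reads
$$\beta\ge\frac{\sqrt n}{C\varepsilon\,(\log n)^{3/2}\log\log n}.\tag{4}$$

Strong convexity nearly attains this. On a graph of maximum degree three, the counting numbers $c_v=c_e=\kappa=\varepsilon/(4\log k)$ give a surrogate of range at most $\varepsilon n$. Its negative is $\kappa$-strongly convex in the 2-norm [8, Proposition 2]. The resulting rule is $(1/\kappa)$-Lipschitz in that norm, and hence $(\sqrt{kn}/\kappa)$-stable.

When the potentials are bounded, the dependence on $n$ can be removed by stopping a first-order method early.

**Proposition 4.** *Let $W\ge\varepsilon$. On every graph of maximum degree at most three, there is an $\varepsilon$-accurate rule that is $(e^{CW/\varepsilon}/\varepsilon)$-stable on all potentials with $\|\theta\|_\infty\le W$.*

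Let $\beta^\star(\Gamma,W,\varepsilon)$ be the infimum of those $\beta$ for which every graph of maximum degree at most three admits an $\varepsilon$-accurate, $\beta$-stable rule on its $\Gamma$-models with $\|\theta\|_\infty\le W$. The preceding results combine into a dichotomy.

**Theorem 1.** *Let $R=W/\varepsilon\ge C$. If $\Gamma$ has no tripod, then*
$$\tfrac18\le\varepsilon\,\beta^\star(\Gamma,W,\varepsilon)\le C .$$
*If $\Gamma$ has a tripod, then*
$$\exp\Big(\frac{R}{C\log R}\Big)\le\varepsilon\,\beta^\star(\Gamma,W,\varepsilon)\le\exp(CR).$$

**Proof** The upper bounds are Propositions 2 and 4. For the first lower bound, take a single node. Placing potential $4\varepsilon$ on one label, and zero on the others, forces probability at least $3/4$ on that label. Moving this potential to another label changes $\theta$ by $8\varepsilon$ and the marginal by at least $1$. For the second, apply Proposition 3 with the largest $h$ such that $Ch\log h\le R$. This $h$ is $\Theta(R/\log R)$. ■

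## 5 Conclusion

Whether inference over the local polytope can be stable at all coupling strengths is decided by a finite test on the interaction tables. Without a tripod, Equation 3 achieves the optimal trade-off with accuracy, up to a constant. With a tripod, no choice of counting numbers, spanning trees or other surrogate of range $O(n)$ improves on strong convexity by more than logarithmic factors in the worst case.

Two questions remain open. The exponents in Theorem 1 differ by a factor of $\log R$. Also, the rule in Proposition 4 is not variational, and we do not know whether a concave surrogate can match it. Our notion of accuracy concerns the relaxed objective, so we make no claim about distance to the true marginals.

## References

[1] Ph. Bénilan and M. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, 1991.

[2] N. Fleming, M. Hopkins, and Y. Yoshida. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.

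[3] N. Fleming and Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.

[4] T. Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *Journal of Artificial Intelligence Research*, 26:153–190, 2006.

[5] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.

[6] H. Leisenberger, C. Knoll, and F. Pernkopf. On the convexity and reliability of the Bethe free energy approximation. arXiv:2405.15514, 2024.

[7] Q. Liu, G. Velegkas, Y. Yoshida, and F. Zhou. Pointwise Lipschitz continuous graph algorithms via proximal gradient trajectory analysis. arXiv:2405.08938, 2024.

[8] B. London, B. Huang, and L. Getoor. On the strong convexity of variational inference. In *NIPS Workshop on Advances in Variational Inference*, 2014.

[9] B. London, B. Huang, and L. Getoor. The benefits of learning with strongly convex approximate inference. In *Intl. Conference on Machine Learning*, 2015.

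[10] B. London, B. Huang, B. Taskar, and L. Getoor. Collective stability in structured prediction: Generalization from one example. In *Intl. Conference on Machine Learning*, 2013.

[11] B. London, B. Huang, B. Taskar, and L. Getoor. PAC-Bayesian collective stability. In *Artificial Intelligence and Statistics*, 2014.

[12] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1):229–251, 2004.

[13] D. Průša and T. Werner. Universality of the local marginal polytope. In *Computer Vision and Pattern Recognition*, 2013.

[14] D. Průša and T. Werner. LP relaxation of the Potts labeling problem is as hard as any linear program. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 39(7), 2017.

[15] A. Shekhovtsov, V. Kolmogorov, P. Kohli, V. Hlaváč, C. Rother, and P. Torr. LP-relaxation of binarized energy minimization. Report CTU–CMP–2007–27, Czech Technical University, 2008.

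[16] M. Wainwright. Estimating the "wrong" graphical model: Benefits in the computation-limited setting. *Journal of Machine Learning Research*, 7:1829–1859, 2006.

[17] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. on Information Theory*, 51(7):2313–2335, 2005.

[18] M. Wainwright and M. Jordan. *Graphical Models, Exponential Families, and Variational Inference*. Now Publishers, 2008.

[19] C. Wang and Y. Yoshida. Stability dichotomies for Boolean constraint satisfaction problems. arXiv:2609.32357, 2026.

[20] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In *Neural Information Processing Systems*, 2009.

[21] Y. Yoshida and Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

## A Proof of Proposition 1

Propositions 1 and 2 both use the following lemma about linear regression.

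**Lemma 2.** *Let $p$ be a positive distribution on a finite set, and let $\sigma$ be a system of signs as in (O) or (B). Let $\Sigma=\mathrm{Cov}_p(\sigma)$, and for a function $\psi$ let $B_p(\psi)=\Sigma^{-1}\mathrm{Cov}_p(\sigma,\psi)$. Then $\|B_p(\psi)\|_\infty\le\frac12\|\psi\|_1$, and $\Sigma^{-1}$ is weakly diagonally dominant.*

**Proof** The functions $1,\sigma_1,\sigma_2,\dots$ are linearly independent, so $\Sigma$ is invertible.

In case (O), $\psi$ equals a constant plus $\sum_i\frac12(\psi(i+1)-\psi(i))\sigma_i$, which proves the first claim. Given $d\in\mathbb R^{k-1}$, put $\nu(y)=p(y)\,(\sigma(y)-\mathbb E\sigma)\cdot\Sigma^{-1}d$. This has total mass zero and satisfies $\sum_y\nu(y)\sigma(y)=d$. Hence $\nu(y)=(d_{y-1}-d_y)/2$, where $d_0=d_k=0$. Therefore
$$d^\top\Sigma^{-1}d=\sum_y\frac{\nu(y)^2}{p(y)}=\sum_y\frac{(d_{y-1}-d_y)^2}{4p(y)},$$
which is the quadratic form of a diagonally dominant matrix.

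In case (B), we use the identity
$$\mathrm{Cov}(\sigma_1,\psi)=\tfrac12\mathrm{Var}(\sigma_1)\big(\mathbb E[\psi\mid\sigma_1=1]-\mathbb E[\psi\mid\sigma_1=-1]\big).\tag{5}$$
Every function of $\sigma_2$ is affine in $\sigma_2$, so
$$B_p(\psi)_1=\frac{\mathbb E\,\mathrm{Cov}(\sigma_1,\psi\mid\sigma_2)}{\mathbb E\,\mathrm{Var}(\sigma_1\mid\sigma_2)} .$$
Applying Equation 5 conditionally bounds its magnitude by $\frac12(\max\psi-\min\psi)\le\frac12\|\psi\|_1$. Taking $\psi=\sigma_2$ in Equation 5 gives $|\Sigma_{12}|\le\Sigma_{11}$. Both statements also hold with the indices exchanged. The formula for a $2\times2$ inverse completes the proof. ■

We now prove Proposition 1. The form of the Hessian used below is familiar from the Bethe case [20], where diagonal dominance has served as a test for convexity [6].

**Maximizers are positive.** Suppose that $\mu\in\tilde{\mathcal M}$ has a zero entry. Let $z_v$ and $z_e$ be the fractions of zero entries in $\mu_v$ and $\mu_e$, so that $z_e\ge z_v$ for $v\in e$. Moving a fraction $t$ of the way to the uniform pseudomarginals changes the objective by $Zt\log(1/t)+O(t)$, where
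$$Z=\sum_v\alpha_vz_v+\sum_e\alpha_ez_e+\sum_e\sum_{v\in e}\alpha_{v,e}(z_e-z_v).$$
If some $z_v>0$, then $Z>0$. Otherwise, $Z=\sum_ec_ez_e>0$. Thus $\mu$ is not a maximizer.

**Edge correlations are bounded.** Let $\mu$ be a maximizer. Adding a multiple of $yy'$ to $\mu_e$ preserves its marginals. Stationarity in this direction gives $\mu_e(y,y')\propto\exp(Kyy'+ay+a'y')$, with $K=J_e/c_e$. The regression slope of $y$ on $y'$ is $\frac12(\tanh(a+K)-\tanh(a-K))$, which has magnitude at most $\tanh|K|$. The same bound holds for the reverse slope. The product of the slopes is the square of the correlation, $r_e$. Hence $|r_e|\le\vartheta_e$, and $|r_e|<1$ by positivity.

**The Hessian.** For a direction $\delta$ tangent to $\tilde{\mathcal M}$, the Hessian of $-H^{\mathbf c}$ at $\mu$ is
$$Q(\delta)=\sum_vc_v\sum_y\frac{\delta_v(y)^2}{\mu_v(y)}+\sum_ec_e\sum_{y,y'}\frac{\delta_e(y,y')^2}{\mu_e(y,y')} .$$
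Let $d_v=\sum_yy\,\delta_v(y)$, so that $\|\delta_v\|_1=|d_v|$. Let $s_v^2\le1$ be the variance of $\mu_v$. For $e=\{u,v\}$, put $d_e=(d_u,d_v)$, and let $\Sigma_e$ be the covariance of $\sigma=(y,y')$ under $\mu_e$. Then
$$\delta_e/\mu_e=(\sigma-\mathbb E\sigma)\cdot\Sigma_e^{-1}d_e+q_e\omega_e ,$$
where $\omega_e$ is a unit vector of $L^2(\mu_e)$ orthogonal to $1$, $y$ and $y'$. The $d_v$ and $q_e$ are free coordinates on the tangent space, and
$$Q=d^\top Md+\sum_ec_eq_e^2,\qquad d^\top Md=\sum_v\frac{c_vd_v^2}{s_v^2}+\sum_ec_e\,d_e^\top\Sigma_e^{-1}d_e .$$

Let $S=\mathrm{diag}(s_v)$. The matrix $SMS$ has diagonal entries $c_v+\sum_{e\ni v}c_e/(1-r_e^2)$ and off-diagonal entries $-c_er_e/(1-r_e^2)$. In column $v$, the diagonal entry exceeds the sum of the other magnitudes by
$$c_v+\sum_{e\ni v}\frac{c_e}{1+|r_e|}\ge\gamma .$$
Thus $Q$ is positive definite, and $M^{-1}=S(SMS)^{-1}S$ has induced 1-norm at most $1/\gamma$.

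**Stability.** By concavity and the implicit function theorem, the maximizer is unique and smooth in $\theta$. Its derivative in a direction $\xi$ maximizes $\xi\cdot\delta-\frac12Q(\delta)$.

We can write $\xi\cdot\delta$ as $b\cdot d$ plus a linear function of $q$. Node $v$ contributes $\frac12(\xi_v(1)-\xi_v(-1))$ to $b_v$, and edge $e$ contributes $B_{\mu_e}(\xi_e)$ to the entries at its endpoints. Case (B) of Lemma 2 gives $\|b\|_1\le\|\xi\|_1$. The derivative has $d=M^{-1}b$, so $\|d\|_1\le\|\xi\|_1/\gamma$. The allowed potentials form a convex set, and integrating along a segment completes the proof. ■

## B Proof of Lemma 1

Under (O), every column difference is monotone, so no cut singles out the middle one of three labels. Under (B), the cuts induce at most two partitions of $[k]$, whereas a tripod needs three.

Conversely, suppose that there is no tripod. The threshold in Definition 3 can be chosen to avoid the values of $d$, and $-d$ is also a column difference. Hence the complement of a cut is a cut. Say that two cuts *cross* if together they divide $[k]$ into four nonempty classes.

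**Case 1: no two cuts cross.** If there are no cuts, then every $f\equiv0$, and (O) holds. Otherwise, fix an inclusion-minimal cut $A_0$ and a label $y_0\in A_0$.

Every cut $A$ that contains $y_0$ contains $A_0$. Indeed, since $A$ and $A_0$ intersect and do not cross, we have $A_0\subseteq A$, $A\subseteq A_0$ or $A^c\subseteq A_0$. By minimality, the second gives $A=A_0$. The third gives $A^c=A_0$, which is impossible.

Suppose that two cuts $A,A'$ containing $y_0$ are incomparable. Choose $y\in A\setminus A'$ and $y'\in A'\setminus A$. Then $A_0$, $(A')^c$ and $A^c$ show that $\{y_0,y,y'\}$ is a tripod. So the cuts containing $y_0$ form a chain, and we order the labels to make them initial segments.

Every cut is now an initial or a final segment. The cuts arising from one column difference are nested, so they are all initial or all final. Hence every column difference is monotone.

Every table has an expansion as in (O), apart from the sign condition, with
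$$4J_{ij}=f(i+1,j+1)-f(i,j+1)-f(i+1,j)+f(i,j).$$
Monotonicity says that no sum of consecutive columns of $J$ has entries of both signs. By transposition, the same holds for rows. If $J$ had entries of both signs, there would be a nonzero nonnegative column and a nonzero nonpositive column with only zero columns between them. The row condition makes their supports disjoint, so their sum has both signs. This contradiction proves (O).

**Case 2: two cuts cross.** Let $\sigma_1,\sigma_2$ be their $\pm1$ indicators. Choose one label from each of the four classes, and list them in cyclic order around the square $\{\pm1\}^2$. Among any three consecutive labels, the two crossing cuts and their complements single out the two ends. So no cut separates a label from both of its neighbors.

Every cut therefore contains none of the four labels, all of them, or an adjacent pair. In particular, it contains an even number of them. This remains true when one representative is replaced by another from its class, so every cut is a union of classes. The only cuts are thus the four sets $\{\sigma_i=\pm1\}$. No two of these are nested, so every column difference is an affine function of a single $\sigma_i$.

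For $f\in\Gamma$, write
$$f(y,z)-f(y,1)=a_0(z)+a_1(z)\sigma_1(y)+a_2(z)\sigma_2(y).$$
Any two of the points $(a_1(z),a_2(z))$ agree in a coordinate, and one of the points is the origin. They therefore lie on a single coordinate axis, so $f(y,z)\equiv\sigma_i(y)a_i(z)$ for some $i$. Subtracting two rows with opposite values of $\sigma_i$ shows that $2a_i$ is, up to a constant, a column difference of $f^\top$. Hence $a_i$ is affine in a single $\sigma_j$, which proves (B). ■

## C Proof of Proposition 2

The vector $\sigma$ has fewer than $k$ coordinates. Each summand in Equation 3 therefore has range at most $\log k+k/2\le2k$, which gives accuracy. For stability, we first consider a single node.

**Lemma 3.** *Let $p\propto\exp(\phi+\lambda\cdot\sigma)$ and $p'\propto\exp(\phi'+\lambda'\cdot\sigma)$ be distributions on $[k]$, under which $\sigma$ has means $x$ and $x'$. Let $s=\mathrm{sign}(x-x')$, with $\mathrm{sign}(0)=0$. Then*
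$$s\cdot(\lambda-\lambda')\ge-\tfrac k2\|\phi-\phi'\|_1,\qquad\|p-p'\|_1\le\tfrac k2\|x-x'\|_1+\|\phi-\phi'\|_1 .$$

**Proof** Put $d=x-x'$ and $\psi=\phi-\phi'$, and move linearly from $(\phi',x')$ to $(\phi,x)$ in unit time. In a minimal exponential family on a finite set, each mean in the interior of the convex hull of the statistics has a unique parameter [18, Chapter 3]. This parameter is smooth in $(\phi,x)$, because $\Sigma$ is invertible. Differentiating the mean gives
$$\dot\lambda=\Sigma^{-1}d-B_p(\psi).$$
Diagonal dominance gives $s\cdot\Sigma^{-1}d\ge0$. By Lemma 2, $s\cdot\dot\lambda\ge-\frac k2\|\psi\|_1$.

Next, with $\mathbf 1_y$ the indicator of $y$,
$$\dot p(y)=\mathrm{Cov}(\mathbf 1_y,\psi+\dot\lambda\cdot\sigma)=B_p(\mathbf 1_y)\cdot d+\mathrm{Cov}\big(\mathbf 1_y,\psi-B_p(\psi)\cdot\sigma\big).$$
The first term has magnitude at most $\frac12\|d\|_1$. The magnitudes of the second terms sum to the mean absolute deviation of a regression residual. This is at most the standard deviation of $\psi$, and hence at most $\|\psi\|_1$. Integrating proves both claims. ■

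By scaling $\theta$, it suffices to prove $C$-stability with the factor $\varepsilon/(2k)$ in Equation 3 replaced by $1$.

**Eliminating the edges.** Expand each $\theta_e$ as in Lemma 1, with coefficients $J^e_{ij}$. Move the unary terms into the node potentials, and call the results $\phi_v$. The products $\sigma_i(y)\sigma_j(y')$ are linearly independent modulo unary terms, so this expansion can be made by one fixed linear map.

For any coupling of $\mu_u$ and $\mu_v$,
$$-1+|x_{u,i}+x_{v,j}|\ \le\ \mathbb E\,\sigma_i(y)\sigma_j(y')\ \le\ 1-|x_{u,i}-x_{v,j}| .$$
In case (O), the comonotone coupling attains all of the upper bounds at once, and the countermonotone coupling attains all of the lower bounds (compare [15]). In case (B), only one pair $(i,j)$ matters, and either bound can be attained.

Since $\Psi$ does not involve the edge tables, the node part of any maximizer therefore maximizes
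$$\sum_v\Big(\phi_v\cdot\mu_v+H_v(\mu_v)-\tfrac12\|x_v\|_2^2\Big)-\sum_\pi w_\pi|\ell_\pi\cdot x| .$$
Here $\pi=(e,i,j,\pm)$, $w_\pi=(\pm J^e_{ij})_+$ and $\ell_\pi\cdot x=x_{u,i}\mp x_{v,j}$. For two $\Gamma$-models,
$$\|\phi-\phi'\|_1+\|w-w'\|_1\le C\|\theta-\theta'\|_1 .\tag{6}$$

**Comparing maximizers.** The entropy has infinite inward slope at the boundary, and the other terms are Lipschitz, so every $\mu_v$ is positive. The optimality conditions state that $\mu_v\propto\exp(\phi_v+\lambda_v\cdot\sigma)$, where
$$x+\lambda+\sum_\pi w_\pi\eta_\pi\ell_\pi=0,\tag{7}$$
and $\eta_\pi\in[-1,1]$ is a subgradient of $|\cdot|$ at $\ell_\pi\cdot x$.

Subtract Equation 7 for the two models, and take the inner product with $s=\mathrm{sign}(x-x')$. This is the classical device for proving $L^1$ contraction [1]. It gives
$$\|x-x'\|_1+s\cdot(\lambda-\lambda')+\sum_\pi w_\pi(\eta_\pi-\eta'_\pi)\,\ell_\pi\cdot s=-\sum_\pi(w_\pi-w'_\pi)\,\eta'_\pi\,\ell_\pi\cdot s .$$
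Each $\ell_\pi$ has just two nonzero entries, both $\pm1$. So if $\ell_\pi\cdot s\ne0$, then $\ell_\pi\cdot(x-x')$ is nonzero and has the same sign. By monotonicity of subgradients, the sum on the left is nonnegative. The first part of Lemma 3 now yields
$$\|x-x'\|_1\le\tfrac k2\|\phi-\phi'\|_1+2\|w-w'\|_1 .$$
The second part, together with Equation 6, gives $\sum_v\|\mu_v-\mu'_v\|_1\le C\|\theta-\theta'\|_1$. ■

## D Proof of Proposition 3

Let $U=\frac12\mathbf 1\mathbf 1^\top-I\in\mathbb R^{4\times4}$, which is orthogonal with entries $\pm\frac12$. Identify $\mathbb R^m$ with $(\mathbb R^4)^{\otimes h}$, and let $U_l$ apply $U$ to the $l$th factor. The matrices $P_l=U_l\cdots U_1$, with $P_0=I$, are orthogonal. Every entry of $P_h$ is $\pm2^{-h}$. Let $c_0=1/18$.

**Lemma 4.** *If $\Gamma$ has a tripod, there is a graph of maximum degree three with $hm\le n\le Chm$, a $\Gamma$-model $\theta^\circ$ with $\|\theta^\circ\|_\infty\le C$, and distinct nodes $v(l,j)$, for $0\le l\le h$ and $j\in[m]$, such that the following hold. Write $\mathrm{cost}(\mu)=-\theta^\circ\cdot\mu$ and $z_l(j)=\mu_{v(l,j)}(1)-\frac13$.*

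*(a) Every $\mu\in\tilde{\mathcal M}$ has $\mathrm{cost}(\mu)\ge\sum_{l=1}^h\|z_l-U_lz_{l-1}\|_1$.*

*(b) If $\|\zeta\|_\infty\le c_0$, then some $\mu\in\tilde{\mathcal M}$ has $z_0=\zeta$ and*
$$\mathrm{cost}(\mu)\le C\cdot\#\{(l,j):|(P_l\zeta)_j|>c_0\}.$$

Here the labels of the tripod are named $1,2,3$. The proof is in Appendix E.

Set $t=2\sqrt{\log h}$ and $L=4\varepsilon nt^2/(c_0m)=\Theta(\varepsilon h\log h)$. Obtain $\theta(g)$ from $L\theta^\circ$ by adding $Lg_j/t$ to the potential of label $1$ at node $v(0,j)$, for each $j$. This gives the first claim. Up to a term independent of $\mu$, we have $\theta(g)\cdot\mu=L\,F(g,\mu)$, where
$$F(g,\mu)=\langle g,z_0\rangle/t-\mathrm{cost}(\mu).$$
The rows of $P_l$ are unit vectors, so Hoeffding's inequality gives
$$\Pr\big(|(P_lg)_j|>s\big)\le2e^{-s^2/2}.\tag{8}$$
Note that $he^{-t^2/2}=1/h$.

**The optimum is large.** Apply Lemma 4(b) with $\zeta=c_0g/t$. By Equation 8,
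$$\mathbb E\max_\mu F(g,\mu)\ge\frac{c_0m}{t^2}-\frac{Cm}{h}.\tag{9}$$

**A rule with small influences has small value.** Fix an $\varepsilon$-accurate rule, and let $z_l=z_l(g)$ be read from its output on $\theta(g)$. Put $\delta_l=z_l-U_lz_{l-1}$. The entries of $z_l$ have magnitude at most $2/3$, so those of $\delta_l$ have magnitude at most $2$. By orthogonality,
$$\langle g,z_0\rangle=\langle P_hg,z_h\rangle-\sum_{l=1}^h\langle P_lg,\delta_l\rangle .$$
Lemma 4(a) therefore gives
$$F\le\frac{\langle P_hg,z_h\rangle}{t}+\sum_{l=1}^h\sum_j|\delta_l(j)|\Big(\frac{|(P_lg)_j|}{t}-1\Big)_+ .$$
Integrating Equation 8 over $s>t$ shows that each positive part has expectation at most $2e^{-t^2/2}$. The double sum thus has expectation at most $4m/h$.

Let $\mathcal I$ be the expectation in the second claim. For each $i$, we have $\mathbb E[g_iz_h(g)]=\frac12\mathbb E[g_i(z_h(g)-z_h(g^i))]$. Since the entries of $P_h$ are $\pm2^{-h}$,
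$$\mathbb E\langle P_hg,z_h\rangle\le2^{-h}\sum_i\big\|\mathbb E[g_iz_h(g)]\big\|_1\le2^{-h-1}m\,\mathcal I .$$
Consequently, the value of the rule satisfies
$$\mathbb EF\le\frac{m\,\mathcal I}{2^{h+1}t}+\frac{4m}{h}.\tag{10}$$

**Combining the bounds.** By accuracy, the value of the rule is within $\varepsilon n/L=c_0m/(4t^2)$ of the maximum of $F$. Equations 9 and 10 give
$$\frac{\mathcal I}{2^{h+1}t}\ge\frac{3c_0}{4t^2}-\frac Ch\ge\frac{c_0}{2t^2}$$
for large $h$. Hence $\mathcal I\ge c_02^h/t$, which is the second claim. Finally, $\|\theta(g)-\theta(g^i)\|_1=2L/t$, so $\beta\ge c_02^h/(2L)$, which is the third. ■

## E Proof of Lemma 4

We assign a nonnegative cost table $\chi_e$ to each edge. Each $-\chi_e$ will be a positive multiple of a table in $\Gamma$, plus unary terms. Hence $\sum_e\chi_e\cdot\mu_e=-\theta^\circ\cdot\mu$ on $\tilde{\mathcal M}$ for some $\Gamma$-model $\theta^\circ$. This model is bounded, because the degrees are bounded and only finitely many different tables are used.

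**Links.** For each $a\in\{1,2,3\}$, choose a column difference $d_a=f_a(\cdot,y_a)-f_a(\cdot,y_a')$ and a threshold $s_a$ such that $a$ is the only label of the tripod with $d_a>s_a$. We may assume that $s_a$ is not a value of $d_a$. For an *allowed set* $S$, with $a\in S\subseteq\{1,2,3\}$, define
$$\begin{aligned}\chi(y,y')={}&w\Big[\max\{f_a(y,y_a)-s_a,\ f_a(y,y_a')\}+s_a\mathbf 1\{y'=y_a\}-f_a(y,y')\Big]\\&+K\,\mathbf 1\{y\notin S\}+K\,\mathbf 1\{y'\notin\{y_a,y'_a\}\}.\end{aligned}$$
The bracket equals $(s_a-d_a(y))_+$ when $y'=y_a$, and $(d_a(y)-s_a)_+$ when $y'=y_a'$. Choose $w$, and then $K$, to be large constants. Then $\chi$ vanishes at $(a,y_a)$ and at $(y,y_a')$ for $y\in S\setminus\{a\}$, and it is at least $1$ elsewhere.

An *$a$-link* between nodes $u$ and $v$, with allowed sets $S_u$ and $S_v$, joins both to a new node by these tables. The new node supplies the argument $y'$. On the pairs of zero cost, $y=a$ exactly when $y'=y_a$. The cost of the link is therefore at least each of
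$$|\mu_u(a)-\mu_v(a)|,\qquad\mu_u(S_u^c),\qquad\mu_v(S_v^c).$$
If all three vanish, the link can be completed with zero cost.

**Wires.** Let $u$ and $v$ have allowed set $\{1,2,3\}$. A *wire* from $(u,a)$ to $(v,b)$ is an $a$-link if $a=b$. Otherwise, let $c$ be the third label. Add nodes $u'$ and $v'$, with allowed sets $\{a,c\}$ and $\{c,b\}$. Join $u$ to $u'$ by an $a$-link, $u'$ to $v'$ by a $c$-link, and $v'$ to $v$ by a $b$-link.

We have $\mu_{u'}(a)=1-\mu_{u'}(c)-\mu_{u'}(S_{u'}^c)$, and likewise for $\mu_{v'}(b)$. So $|\mu_u(a)-\mu_v(b)|$ is at most twice the cost of the wire. If this difference is zero, and both endpoints are supported on $\{1,2,3\}$, then the wire can be completed with zero cost.

**Three-term equations.** Consider a system of real equations $\xi+\xi'+\xi''=0$, with repeated variables allowed, in which every variable occurs $O(1)$ times. We encode it as follows.

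- Each variable gets a chain of nodes, one per occurrence. Consecutive nodes are wired from label $1$ to label $1$. The value of the variable is $\mu_v(1)-\frac13$, read at the first node.
- Each equation gets a node $u$. We wire $(u,1)$, $(u,2)$ and $(u,3)$ to label $1$ of its three occurrence nodes.

The resulting graph has maximum degree three. At an equation node,
$$\sum_{a=1}^3\big(\mu_u(a)-\tfrac13\big)=-\mu_u(\{1,2,3\}^c).$$
The absolute residual of an equation is thus at most a constant times the cost of its own wires and those in its variables' chains. Each wire is charged $O(1)$ times, so the absolute residuals sum to at most $C$ times the total cost.

Conversely, take an exact solution, and call a variable *small* if its magnitude is at most $\frac13$. Give the nodes of a small variable $\xi$ the distribution $(\frac13+\xi,\frac23-\xi,0)$. Give the node of an equation with three small variables the distribution $(\frac13+\xi,\frac13+\xi',\frac13+\xi'')$. Complete the wires between these nodes with zero cost. Give all remaining nodes arbitrary distributions, and all remaining edges product tables. This defines a point of $\tilde{\mathcal M}$ whose cost is $O(1)$ per variable that is not small.

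**The transform.** Introduce variables $z_l(j)$, and let $v(l,j)$ be the first nodes of their chains. After multiplication by $2$, each coordinate of $z_l=U_lz_{l-1}$ says that a signed sum of six variables, counted with repetition, is zero. We express each such condition by three-term equations, using its own auxiliary variables.

The equation $o+o+o=0$ defines zero. The equation $\xi+\xi'+o=0$ defines $\xi'$ as $-\xi$, and $\xi+\xi'+\xi''=0$ defines $\xi''$ as $-(\xi+\xi')$. A bounded number of these definitions computes the signed sum, $T$, and we then impose $T+o+o=0$. The full system has $O(hm)$ equations, and each variable occurs $O(1)$ times. This gives the bounds on $n$.

The residual of each original condition is a fixed linear combination of the residuals of its three-term equations. Multiplying all costs by a constant therefore proves (a).

For (b), take the exact solution $z_l=P_l\zeta$. Each auxiliary value has magnitude at most six times the largest magnitude of an original variable in its condition. Since $6c_0=\frac13$, the number of variables that are not small is at most $C\cdot\#\{(l,j):|(P_l\zeta)_j|>c_0\}$. The variables in layer $0$ are small, so the point constructed above has $z_0=\zeta$. ■

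## F Proof of Proposition 4

Divide the potentials by $W$, so that $\|\theta\|_\infty\le1$ and the required accuracy is $1/R$, where $R=W/\varepsilon$. Let $\mathcal P$ be the product of the node and edge simplices, without consistency constraints. For $\nu\in\mathcal P$, let $A\nu$ list the differences between the marginals of each $\nu_e$ and the distributions at its endpoints. The absolute row and column sums of $A$ are $O(1)$, so its spectral norm is also $O(1)$.

Consider $\mathcal L(\nu,\lambda)=\theta\cdot\nu-\lambda\cdot A\nu$ on $\mathcal Z=\mathcal P\times[-1,1]^{2k|\mathcal E|}$. Let $F(\nu,\lambda)=(A^\top\lambda-\theta,\,-A\nu)$, and let $\Pi$ be Euclidean projection onto $\mathcal Z$. From a starting point that does not depend on $\theta$, run $T$ extragradient steps,
$$u_{j+1/2}=\Pi\big(u_j-\eta F(u_j)\big),\qquad u_{j+1}=\Pi\big(u_j-\eta F(u_{j+1/2})\big).$$
Here $\eta>0$ is a constant with $\eta\|A\|_2\le\frac12$. By Nemirovski's theorem [12], the average $(\bar\nu,\bar\lambda)$ of the half-steps satisfies
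$$\max_\nu\mathcal L(\nu,\bar\lambda)-\min_\lambda\mathcal L(\bar\nu,\lambda)\le\frac{\mathrm{diam}(\mathcal Z)^2}{2\eta T}\le\frac{Cn}{T}.$$
Since $A\nu=0$ on $\tilde{\mathcal M}$, it follows that
$$\theta\cdot\bar\nu-\|A\bar\nu\|_1\ge\max_{\nu\in\tilde{\mathcal M}}\theta\cdot\nu-Cn/T .$$

Output $\mu_v=\bar\nu_v$. To define $\mu_e$, draw a pair from $\bar\nu_e$, and correct each coordinate to its required marginal by a maximal coupling. The resulting law satisfies $\|\mu_e-\bar\nu_e\|_1\le\|(A\bar\nu)_e\|_1$. Thus $\mu\in\tilde{\mathcal M}$ and $\theta\cdot\mu\ge\theta\cdot\bar\nu-\|A\bar\nu\|_1$. Taking $T=\lceil CR\rceil$ gives the required accuracy.

The projection $\Pi$ acts separately on blocks of dimension at most $k^2$, and it is nonexpansive on each block in the 2-norm. It is therefore $k$-Lipschitz in the 1-norm. The map $F$ is $O(1)$-Lipschitz in the 1-norm, jointly in $u$ and $\theta$. By induction, every iterate is $C^T$-Lipschitz in $\theta$, and so is $\bar\nu$. Undoing the scaling gives $\beta\le C^T/W\le e^{CR}/\varepsilon$. ■
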